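# One Reset State Suffices for Near-Optimal Nonlinear Mean-Square Control of Linear SISO Plants with White Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precision machines are specified by mean-square errors under random disturbances, and Reset Control (RC) is a simple candidate for improving on linear control. RC has mostly been assessed with sinusoids and steps, which leaves open how much of the benefit of general nonlinear control it can deliver. This work shows that one reset state delivers all of it, up to an arbitrarily small loss. The result covers every stabilizable and detectable linear plant with one actuator, one sensor and white Gaussian sensor noise. The disturbance is independent of this noise, stationary and ergodic, with zero mean and finite sixth moment. Its law must be symmetric, or have an asymmetry that is visible at the sensor. For any quadratic cost, linear time-invariant filters and one zero-crossing reset state come arbitrarily close to the steady-state optimum over all causal controllers, with a quadratically stable loop. The reset trigger is a separately filtered signal with local feedback, and no bound on filter orders or gains is given. For minimum-variance tracking with a stable minimum-phase plant and a reference with a spectral density, one reset state outperforms every linear controller exactly when the reference is non-Gaussian, possibly by an arbitrarily large factor.

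## 1 Introduction

Industrial motion control is dominated by linear design, and its limitations motivate the search for simple nonlinear alternatives. Reset Control (RC) is among the simplest. The Clegg Integrator [1] and the First Order Reset Element (FORE) [2] are linear filters with one state that is set to zero at zero crossings. Such elements can meet step-response specifications that no linear controller meets [3, 4].

Steady-state analysis of RC concentrates on sinusoidal inputs, for which closed-loop responses including harmonics are available [5, 6, 7]. Filtering the reset trigger separately from the element input gives further design freedom [8]. Buitenhuis, Saikumar and HosseinNia [9], building on [10], describe a reset loop as its Base-Linear System (BLS) plus a train of impulse responses. They attribute performance gains to impulse responses that cancel part of the BLS error. Their analytical solution requires one dominant sinusoid.

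Actual disturbances are often broadband and random. If they are Gaussian, linear control is already optimal in mean square [11]. Otherwise the optimum involves nonlinear filtering [12], which is generally infinite-dimensional. Information-theoretic bounds hold for all causal controllers [13, 14], but do not say what a simple controller class achieves. It is therefore natural to ask how much of the BLS error reset impulses can cancel, and how many reset states this takes.

This work shows that the impulses of one reset state can cancel as much as any causal controller can. For a Single-Input Single-Output (SISO) loop with white sensor noise, under Assumptions 1 and 2, Theorem 6 states that the steady-state quadratic cost $J$ satisfies

$$\inf_{\text{one reset state}}J\;=\;\inf_{\text{all causal controllers}}J .$$

The closest earlier results concern universal approximation. Sigmoidal networks [15] and fading-memory approximations [16] use a nonlinear part that grows with the required accuracy. One nonlinear node with delayed feedback can emulate a network if an external clock multiplexes it [17, 18]. Here the controller is time-invariant and homogeneous, and has no clock or bias input. The proof borrows the duality argument of [15], the idea of dither [19], the Youla structure [20] and the impulse description [9]. Its new ingredient is that delayed reset impulses, fed back to the trigger, cause rare extra resets at a rate that encodes a sum of arbitrarily many nonlinear terms.

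Section 2 gives the setting and a stability theorem. Section 3 turns sensor noise into a nearly periodic carrier. Section 4 computes the effect of the extra resets, and Section 5 realizes it with finite-dimensional filters. Section 6 proves optimality, Section 7 compares with linear control, and Section 8 concludes.

## 2 Preliminaries on Reset Control

A *filter* is a stable, proper, real rational transfer function. The $L^p$ norm of a random variable is written $\|\cdot\|_p$.

### 2.1 Plant and performance

Consider a plant with scalar input $u$, scalar measurement $y$ and performance vector $e$:

$$\dot x_p=Ax_p+Bu+B_rr,\qquad dy=(Cx_p+D_rr)\,dt+\sigma\,d\beta,\qquad e=C_ex_p+D_eu+E_rr. \tag{1}$$

The vector $r$ collects references and disturbances, and $\beta$ is a standard Brownian motion on $\mathbb R$.

**Assumption 1 (Plant and signals).** $(A,B)$ is stabilizable, $(C,A)$ is detectable and $\sigma>0$. The process $r$ is measurable, stationary, ergodic and independent of $\beta$, with zero mean and finite sixth moment.

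Choose $F$ and $L_o$ such that $A-BF$ and $A-L_oC$ are Hurwitz, and write

$$d\hat x=(A\hat x+Bu)\,dt+L_o\,dv,\qquad dv=dy-C\hat x\,dt,\qquad u=-F\hat x+w. \tag{2}$$

The observer error $\tilde x=x_p-\hat x$ obeys a stable linear equation driven by $r$ and $\beta$ only. Hence the *residual* $v$ does not depend on $w$. In steady state,

$$dv=\rho\,dt+\sigma\,d\beta,\qquad \rho=C\tilde x+D_rr,$$

where $\rho$ is stationary with zero mean and $\|\rho(0)\|_6<\infty$. The increments of $v$ are ergodic, because $r$ is ergodic and the independent white noise is mixing. Let $\mathcal F_t$ be generated by the increments of the steady-state residual on $(-\infty,t]$.

**Definition 1 (Optimal cost).** Start (1), (2) with $\hat x(0)=0$ and with $\tilde x$ in steady state. A control is *admissible* if it is progressively measurable for $(\mathcal F_t)$ and $\limsup_{T\to\infty} T^{-1}\int_0^T\mathrm E(|x_p|^2+u^2)\,dt<\infty$. Its cost is

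$$J=\limsup_{T\to\infty}\frac1T\int_0^T\mathrm E|e(t)|^2\,dt .$$

The infimum over all admissible controls is $J^\star$.

This class allows nonlinear, time-varying and infinite-dimensional feedback from $y$, whenever that feedback determines $u$ causally from $v$ through (2).

**Assumption 2 (Symmetry).** Either $r$ and $-r$ have the same law, or the increments of $v$ and $-v$ have different laws.

This only excludes an asymmetry that is entirely invisible at the sensor. It enters because zero-crossing reset controllers are odd maps.

### 2.2 Reset control

**Definition 2 (Single-reset controller).** A single-reset controller consists of (2) and the branch

$$
\begin{aligned}
a&=K_a\,dv, & \dot z&=\omega_r(a-z)\quad\text{between resets},\\
q&=K_q\,dv+H(a-z), & z^+&=0\quad\text{at resets},\\
w&=W(ca-z).
\end{aligned}\tag{3}
$$

Here $K_a,K_q,H,W$ are strictly proper filters, $\omega_r>0$ and $c\in\mathbb R$. A reset occurs when $q=0$, unless the previous one occurred less than $\tau>0$ earlier.

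Thus (3) is one fully resetting FORE with input $a$ and trigger $q$. The time regularization $\tau$ only serves to exclude Zeno behaviour: each design below works for all sufficiently small $\tau$. In the impulse description of [9], with reset instants $t_l$,

$$\dot z=\omega_r(a-z)-\sum\nolimits_l z(t_l^-)\,\delta(t-t_l).$$

The filter $H$ returns responses to these impulses to the trigger.

### 2.3 Stability

Let $g(t)$ be the last reset up to time $t$, with $g(t)=-\infty$ if there is none. Let $R_L=\omega_r/(s+\omega_r)$. For the steady-state signal $a$, the FORE output is

$$z(t)=\int_{g(t)}^t\omega_r\mathrm e^{-\omega_r(t-t')}a(t')\,dt',\qquad\text{so that}\qquad |z|\le R_L|a|. \tag{4}$$

**Theorem 1 (Stability).** The loop (1)–(3) has a unique causal solution. Without inputs it is quadratically stable for arbitrary reset instants. For square-integrable initial states, all states are bounded in mean square. Moreover, $a,z,q,w$ differ from the signals computed from (4) and the steady-state residual, with the same reset instants, by at most $c_1\mathrm e^{-c_2t}$. Here $c_1\in L^2$ and $c_2>0$ do not depend on the reset instants.

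*Proof.* The trigger is continuous and resets are at least $\tau$ apart, so the solution is constructed one reset at a time. Order the states as $\tilde x$, those of $(K_a,K_q)$, $z$, those of $(H,W)$, and $\hat x$. The flow matrix is then block triangular with Hurwitz diagonal blocks. It therefore has a block-diagonal quadratic Lyapunov function, which setting $z$ to zero cannot increase. For given reset instants the FORE is linear, with kernel dominated by that of $R_L$. Passing through the cascade gives the remaining bounds. ∎

**Definition 3 (Attainable signal).** A signal $w^\star$, jointly stationary with $(r,d\beta)$, is *attainable* if for every $\epsilon>0$ there are a branch (3) and $\tau_0>0$ such that

$$\limsup_{t\to\infty}\|w(t)-w^\star(t)\|_2\le\epsilon$$

for all $\tau\in(0,\tau_0]$ and all square-integrable initial states.

Attainable signals are closed under $L^2$ limits, scalar multiples and filtering. Closure under addition is not immediate, since adding two branches takes two reset states.

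## 3 Periodic Noise

A *linear signal* is the steady-state output $K\,dv$ of a strictly proper filter. It has continuous paths and finite sixth moment.

Delays are approximated as follows. By the Weierstrass theorem in the variable $\mathrm e^{-t}$, any continuous compactly supported kernel on $[0,\infty)$ is within $\epsilon\,\mathrm e^{-t}$ of the impulse response of a strictly proper filter. For smooth compactly supported $\kappa$, apply this to $\kappa'$ in

$$(\kappa*dv)(t)=-\int_0^\infty\kappa'(t')\,\big(v(t)-v(t-t')\big)\,dt' .$$

It follows that $\kappa*dv$ is a limit of linear signals in the norm $\|\sup_{|t|\le1}|\cdot|\,\|_6$.

Throughout, $\Pi_n=\sqrt n/(s+\sqrt n)$.

**Lemma 1 (Fast, nearly periodic noise).** Let $\Delta>0$. Let $\xi$ be unit white noise convolved with a smooth kernel $\kappa$ of compact support in $(0,\infty)$. There are linear signals $\eta_n$ and stationary Gaussian processes $\eta_n^\circ$ with the following properties.

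1. The supremum over $|t|\le1/n$ of $|\eta_n(t)-\eta_n^\circ(t)|+|\eta_n(t)-\eta_n(t-\Delta)|$ has $L^6$ norm $O(n^{-1/4})$.
2. On any fixed bounded interval, $\eta_n^\circ(\cdot/n)$ has the law of $\xi$ for large $n$. If $\Phi$ is a measurable functional of such an interval with $\mathrm E\Phi(\xi)^2<\infty$, then
$$\int_{-\infty}^0\sqrt n\,\mathrm e^{\sqrt n\,t}\,\Phi\big(\eta^\circ_n(t+\cdot/n)\big)\,dt\to\mathrm E\Phi(\xi)\quad\text{in }L^2 .$$

*Proof.* Put $\kappa_n(t)=\sqrt n\,\kappa(nt)$ and $m_n=\lceil\sqrt n\rceil$. Consider

$$\frac1{\sigma\sqrt{m_n}}\sum_{i=0}^{m_n-1}(\kappa_n*dv)(t-i\Delta), \tag{5}$$

and let $\eta_n^\circ$ be the part due to $\sigma\,d\beta$. The part due to $\rho\,dt$ has $L^6$ norm $O(\sqrt{m_n/n})$. Subtracting from (5) its delay by $\Delta$ leaves two terms, of norm $O(m_n^{-1/2})$. The same bounds hold for derivatives with respect to $nt$, and hence for the suprema. Take for $\eta_n$ a linear signal within $1/n$ of (5). This proves the first claim.

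On a window of length $O(1/n)$, the summands of $\eta_n^\circ$ use disjoint increments of $\beta$ for large $n$. This gives the stated law. For some constant $c_0$, windows at $t$ and $t'$ are independent when $c_0/n<|t-t'|<\Delta/2$. The remaining pairs have vanishing weight, so the variance of the average tends to zero. ∎

## 4 Impulse Coincidence Modelling

This section considers a fast time scale $\theta$ on which the FORE input is constant. The trigger contains a large carrier with sparse zeros. Each reset emits delayed narrow pulses, and a pulse causes an extra reset only if it arrives while the carrier is small.

### 4.1 Frozen model

Fix a smooth $\kappa$ with compact support in $(0,1)$ and $\int\kappa^2=1$. Let $\xi$ be as in Lemma 1 and put $\lambda^2=\mathrm E\,\xi'(0)^2$. The zeros of $\xi$ are almost surely simple. By Rice's formula, the expected number of solutions of $\xi=h$ per unit time is $\nu\,\mathrm e^{-h^2/2}$, where $\nu=\lambda/\pi$ [21].

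For an integer $N\ge3$, define the carrier

$$Y(\theta)=N\xi(\theta/N).$$

Its restrictions to intervals at mutual distance at least $N$ are independent. Choose a smooth pulse $\psi$ supported in $[-1/N,1/N]$, with $0\le\psi\le1$ and $\psi(0)=1$. Fix real weights $\alpha_{jm}$ for $1\le j\le k$ and $0\le m\le M$, and put $p_j=2jN$.

For a closed set $Z\subset\mathbb R$ of reset instants, define

$$g_Z(\theta)=\sup\big(Z\cap(-\infty,\theta]\big),\qquad \chi_Z(\theta)=\mathrm e^{-(\theta-g_Z(\theta))}.$$

A FORE with unit corner frequency and constant input $a$ has $a-z=a\chi_Z$. Its normalized impulse train is the distribution

$$\mu_Z=\chi_Z+\chi_Z'=\mathrm e^{-\theta}\,d\big(\mathrm e^{g_Z}\big).$$

This is a nonnegative measure supported on $Z$, with mass at most $2$ on any interval of length one. A point of $Z$ preceded by a gap of length $l$ has mass $1-\mathrm e^{-l}$.

**Definition 4 (Frozen solution).** Fix real numbers $a_0,\dots,a_{3M}$. A frozen solution consists of $Y$ and random closed sets $Z_0,\dots,Z_{3M}$, with any joint law, such that for $0\le i\le2M$ the trigger

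$$q_i(\theta)=Y(\theta)+\sum_{j,m}\alpha_{jm}\,a_{i+m}\,(\psi*\mu_{Z_{i+m}})(\theta-p_j) \tag{6}$$

almost surely has two properties. It vanishes on $Z_i$, and $Z_i$ meets every closed interval at whose endpoints $q_i$ has strictly opposite signs.

The index $i$ will label the time $t-i\Delta$. Uniqueness of frozen solutions is not needed.

### 4.2 Mean effect of the pulses

Let $Z^\circ$ be the zero set of $Y$, and define

$$\Gamma_N=\mathrm E\chi_{Z^\circ}(0),\qquad s_j=\sum_m\alpha_{jm}a_m,\qquad b=1+2\max_i|a_i|\sum_{j,m}|\alpha_{jm}|,$$

$$\varphi(s)=\frac{\nu}{\sqrt{2\pi}}\int_0^{|s|}\mathrm E\big(1-\mathrm e^{-h/|R|}\big)\,dh,\qquad R\sim\mathcal N(0,\lambda^2). \tag{7}$$

**Theorem 2 (Coincidence formula).** There is a constant $C_0$, depending only on $\kappa$ and $k$, such that every frozen solution satisfies

$$N^2\,\big|\mathrm E\chi_{Z_0}(0)-\Gamma_N\big|\le C_0b^2. \tag{8}$$

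For fixed $a_0,\dots,a_{3M}$, and uniformly over frozen solutions,

$$\lim_{N\to\infty}N^2\big(\mathrm E\chi_{Z_0}(0)-\Gamma_N\big)=\sum_{j=1}^k\varphi(s_j). \tag{9}$$

*Proof.* Call an interval *active* if $|Y|\le b$ somewhere in it. Then either $|Y|\le b$ at its left endpoint, or $Y$ reaches $\pm b$ within it. Rice's formula gives

$$\mathrm P(I\text{ active})\le(b+2\nu|I|)/N. \tag{10}$$

By (6), $|q_i-Y|\le b$. For $i\le2M$, an inactive interval therefore contains no point of $Z_i$, nor of $Z^\circ$. This has the following consequence.

(∗) Let $i\le M$ and let $I$ be an interval. If none of the intervals $I+[-1,1]-p_j$ is active, then $Z_i\cap I=Z^\circ\cap I$.

Indeed, $q_i=Y$ near $I$ in that case, and the zeros of $Y$ are simple.

*Step 1: Bound and truncation.* For $l=0,1,\dots$, the sets $Z_0$ and $Z^\circ$ can differ in $[-l-1,-l]$ only if this interval and one of the $k$ intervals in (∗) are both active. By independence and (10), this has probability $O(b^2/N^2)$. If $l$ is the first index at which they differ, then $|\chi_{Z_0}(0)-\chi_{Z^\circ}(0)|\le\mathrm e^{-l}$. Summing over $l$ proves (8).

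For a positive integer $L$, put

$$X_L=\chi_{Z_0\cap[-L,0]}(0)-\chi_{Z^\circ\cap[-L,0]}(0).$$

Truncation changes each term by at most $\mathrm e^{-L}$, so the same estimate gives

$$N^2\,\mathrm E\big|\chi_{Z_0}(0)-\chi_{Z^\circ}(0)-X_L\big|=O(b^2L\mathrm e^{-L}), \tag{11}$$

uniformly in $N$. Fix $L$ and let $I=[-L-1,1]$.

*Step 2: At most one pulse matters.* Put $\ell=N^{1/4}$ and $V_l=[-\ell,\ell]-2lN$ for $1\le l\le2k$. Call a zero of $Y$ *isolated* if there is no other zero within distance $\ell/2$. The zeros of $\xi$ have finite intensity and $\ell/N\to0$. By dominated convergence, isolated zeros have intensity $(\nu+o(1))/N$ and the others have intensity $o(1/N)$.

Let $\mathcal B$ be the event that $I$ is active and, in addition, either two of the $V_l$ are active or some $I-p_j$ contains a non-isolated zero. For large $N$, independence gives

$$\mathrm P(\mathcal B)=O(N^{-1})\big(O(\ell^2/N^2)+o(N^{-1})\big)=o(N^{-2}).$$

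If $I$ is inactive, $X_L=0$. Suppose that $I$ is active and $\mathcal B$ does not occur. Then $Z_m=Z^\circ$ on $[-\ell+1,\ell-1]-p_j$ for all $j\le k$ and $m\le M$. For inactive $V_j$, both sets are empty there. For active $V_j$, no other $V_l$ is active and (∗) applies.

The intervals $I-p_j$ together contain at most one zero of $Y$. If they contain none, then $q_0=Y$ near $[-L,0]$ and $X_L=0$. Otherwise write the zero as $-\vartheta-p_j$. It is isolated, so its mass under each $\mu_{Z_m}$, $m\le M$, lies in $[1-\mathrm e^{-\ell/2},1]$. Near $[-L,0]$ it follows that

$$q_0(\theta)=Y(\theta)+s'\psi(\theta+\vartheta),\qquad |s'-s_j|\le b\,\mathrm e^{-\ell/2}. \tag{12}$$

*Step 3: Effect of one pulse.* Fix $\vartheta$ and consider (12). Within $[-L,0]$, the sets $Z_0$ and $Z^\circ$ agree outside $I_\vartheta=[-\vartheta-1/N,-\vartheta+1/N]$. Only $0<\vartheta<L$ therefore contributes in the limit.

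The variable $h=Y(-\vartheta)$ has density $(N\sqrt{2\pi})^{-1}\mathrm e^{-h^2/(2N^2)}$. If $|h|>b+1$, then $I_\vartheta$ can be active only if $|Y'|\ge N$ somewhere in it. Since $Y'(\theta)=\xi'(\theta/N)$, this has probability $O(N^{-2})$ by Chebyshev's inequality.

For $|h|\le b+1$, use Gaussian regression. Let $\varrho$ be the covariance function of $\xi$. Given $h$, the path $Y(-\vartheta+\theta)$ has the law of

$$N\big(\xi(\theta/N)-\varrho(\theta/N)\,\xi(0)\big)+h\,\varrho(\theta/N).$$

This converges in $C^1$ on bounded intervals to $h+R\theta$, where $R=\xi'(0)$. In the limit, $Y$ has one zero, at $-\vartheta-h/R$.

If $h$ lies strictly between $0$ and $-s_j$, then for large $N$ the trigger (12) has opposite signs at the centre and the edges of $I_\vartheta$. Hence $Z_0$ meets $I_\vartheta$. If $h$ lies outside the closed interval between $0$ and $-s_j$, then $q_0$ has no zero in $I_\vartheta$ for large $N$. Both conclusions hold for every frozen solution and every $s'$ allowed by (12).

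Let $G_L(\vartheta,h/R)$ be the increase of $\chi_{Z\cap[-L,0]}(0)$ when the point $-\vartheta$ is added to $Z=\{-\vartheta-h/R\}$. By dominated convergence, $N$ times the expected effect of the pulse tends to

$$\frac1{\sqrt{2\pi}}\int_0^{|s_j|}\mathrm E\,G_L(\vartheta,h/R)\,dh .$$

The symmetry of $R$ has been used to remove the sign of $h$. By (10), the quantities before the limit are bounded uniformly in $\vartheta$ and $N$.

*Step 4: Summation.* For large $N$, the isolated zeros in $I-p_j$ are independent of $Y$ on $I$. Each $j$ contributes at most one pulse, whose effect is at most one, so $\mathcal B$ contributes $o(N^{-2})$. Integrating against the intensity of isolated zeros gives

$$N^2\,\mathrm EX_L\to\frac\nu{\sqrt{2\pi}}\sum_j\int_0^{|s_j|}\mathrm E\int_0^LG_L(\vartheta,h/R)\,d\vartheta\,dh .$$

Here $0\le G_L\le\mathrm e^{-\vartheta}$. As $L\to\infty$, $G_L(\vartheta,x)$ tends to $\mathrm e^{-\vartheta}(1-\mathrm e^{-x})$ for $x>0$, and to $\mathrm e^{-\vartheta}\mathbf 1_{\{\vartheta<|x|\}}$ for $x<0$. Both limits integrate over $\vartheta>0$ to $1-\mathrm e^{-|x|}$. Together with (11), this proves (9). ∎

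**Remark 1.** The terms in (9) add because a coincidence of two events has probability of order $N^{-2}$, whereas any interaction between pulses needs a third. This is why one state can serve any number $k$ of terms.

## 5 Realization with One Reset State

### 5.1 Sums of absolute values

**Theorem 3 (Product formula).** Let Assumption 1 hold. Let $a$ be a linear signal, $\Delta>0$, and $s_j(t)=\sum_{m=0}^M\alpha_{jm}a(t-m\Delta)$. Then $a\sum_{j=1}^k|s_j|$ is attainable.

*Proof.* *Step 1: Design.* Fix $N$. Apply Lemma 1 with kernel $\sqrt N\kappa(\theta/N)$, whose Gaussian process has the law of $Y$. In (3), take

$$K_a\,dv=a,\quad K_q\,dv=\eta_n,\quad \omega_r=n,\quad c=1-\Gamma_N,\quad W=N^2\Pi_n,\quad \tau_0=n^{-2}.$$

Choose $H$ with impulse response within $n^{-1}\mathrm e^{-t}$ of the causal kernel

$$n\sum_{j,m}\alpha_{jm}\,(\psi+\psi')\big(n(t-m\Delta)-p_j\big). \tag{13}$$

Put $f=a\sum_j\varphi(s_j)$. Let $\epsilon_{N,n}$ be the supremum of $\limsup_t\|w(t)-f(t)\|_2$ over $\tau\le\tau_0$ and initial states. It will be shown that

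$$\lim_{N\to\infty}\limsup_{n\to\infty}\epsilon_{N,n}=0. \tag{14}$$

For each $n$, choose $\tau$, an initial state and a time $t_n$ at which the error is at least $\epsilon_{N,n}-1/n$. Take $t_n$ so large that, from time $t_n-3M\Delta-1$ on, the transients of Theorem 1 are bounded by a variable of $L^2$ norm $1/n$. By stationarity the time origin can be moved to $t_n$. Pass to a subsequence along which $\epsilon_{N,n}$ tends to its upper limit.

*Step 2: Limits are frozen solutions.* Let $T_n\le0$ be an auxiliary independent random time with density $\sqrt n\,\mathrm e^{\sqrt n\,t}$. For a signal $x$, the value $(\Pi_nx)(0)$ is the mean of $x(T_n)$ over $T_n$. Define the $i$-th *view* of $x$ as

$$\theta\mapsto x(T_n-i\Delta+\theta/n),\qquad 0\le i\le3M.$$

Let $Z_i^n$ be the reset instants in this coordinate.

Apply Lemma 1 to a countable convergence-determining family of bounded Lipschitz functionals on $C(\mathbb R)$. Along a further subsequence, the following then holds for almost every realization of the loop. The transients vanish, and the views of $\eta_n$ converge jointly in law, with respect to $T_n$ alone, to $(Y,\dots,Y)$.

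Fix such a realization, so that only $T_n$ is random. By continuity, the views of $a$ converge to the constants $a_i=a(-i\Delta)$. By (4), the $i$-th view of $a-z$ differs from $a_i\chi_{Z_i^n}$ by a term that tends to zero locally uniformly, in probability. The error from replacing $H$ by (13) vanishes in the same sense, since $|z|\le R_L|a|$ and $\int_{-\infty}^0\mathrm e^t|a(t)|\,dt<\infty$.

The closed subsets of $\mathbb R$ form a compact metrizable space under local set convergence (the Fell topology). By the theorems of Prokhorov and Skorokhod, any subsequence has a further one that can be represented so that all these convergences hold almost surely, together with $Z_i^n\to Z_i$.

Then $\chi_{Z_i^n}(\theta)\to\chi_{Z_i}(\theta)$, except possibly at the countably many points of $Z_i$ that are isolated from the left. Since $(\psi+\psi')*\chi_Z=\psi*\mu_Z$, the views of $q$ with $i\le2M$ converge locally uniformly to (6).

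Every reset is a zero of the trigger, so $q_i$ vanishes on $Z_i$. If $q_i$ has strictly opposite signs at the endpoints of an interval, the approximating triggers have a zero in it. A reset occurs at most $n\tau\le1/n$ before that zero, so $Z_i$ meets the interval. The limit is therefore a frozen solution.

*Step 3: Output.* A shift of $T_n$ by at most $1/n$ changes its law by $O(n^{-1/2})$ in total variation. Thus $\Pi_n(a-z)(0)$ may be computed, up to $o(1)$, by averaging the zeroth view over $\theta\in[-1,0]$ as well. Every limit point of $w(0)$ consequently has the form

$$a_0N^2\int_{-1}^0\big(\mathrm E\chi_{Z_0}(\theta)-\Gamma_N\big)\,d\theta$$

for some frozen solution. Translates of frozen solutions are frozen solutions, so Theorem 2 applies at each $\theta$.

Let $Q_N=\limsup_n|w(0)-f(0)|$, taken along the subsequence chosen before the realization was fixed. By (9), $Q_N\to0$ almost surely as $N\to\infty$. By (7) and (8), $Q_N$ is bounded by a constant times $|a_0|b^2$. This is in $L^2$ because $a$ has finite sixth moment. Hence $\|Q_N\|_2\to0$.

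For fixed $N$, (4) bounds $w(0)$ in $L^6$ uniformly in $n$, apart from the vanishing transient. Its squares are therefore uniformly integrable, and $\limsup_n\epsilon_{N,n}\le\|Q_N\|_2$. This proves (14), so $f$ is attainable.

Finally, multiply all weights by $\Lambda>0$ and divide the output by $\Lambda$. By (7), $\varphi(\Lambda s)/\Lambda$ increases to $\nu|s|/\sqrt{2\pi}$ as $\Lambda\to\infty$. Dominated convergence and a scalar gain complete the proof. ∎

### 5.2 Sums of sigmoids

The sum in Theorem 3 has only positive terms. Adding periodic noise to the FORE input removes this restriction. Let $v_f=(s+1)^{-1}dv$, and let $\mathcal S$ be the vector space of signals

$$\sum_{m=0}^M\alpha_m\,v_f(t-m\Delta),\qquad \sum_m\alpha_m=0,\quad M\in\mathbb N,\quad \Delta\in\{1,\tfrac12,\tfrac14,\dots\}.$$

**Theorem 4 (Sigmoidal networks).** Under Assumption 1, every finite sum $\sum_jc_j\operatorname{erf}(s_j/\sqrt2)$ with $c_j\in\mathbb R$ and $s_j\in\mathcal S$ is attainable.

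*Proof.* As erf is odd, assume $c_j>0$. Write the $s_j$ with a common $\Delta$ and weights $\alpha_{jm}$. Take $\eta_n$ from Lemma 1 with $\mathrm E\,\xi(0)^2=1$. Put $\varepsilon=n^{-1/8}$ and

$$a=\eta_n+\varepsilon v_f,\qquad \tilde s_j(t)=a(t)+\varepsilon^{-1}\sum_m\alpha_{jm}a(t-m\Delta).$$

By Theorem 3, $\Pi_n\big(a\sum_jc_j|\tilde s_j|\big)$ is attainable for each $n$.

The weights sum to zero, so Lemma 1 gives $\|\sum_m\alpha_{jm}\eta_n(t-m\Delta)\|_6=O(n^{-1/4})$. Hence $a-\eta_n^\circ$ and $\tilde s_j-\eta_n^\circ-s_j$ tend to zero in $L^6$. It remains to find the $L^2$ limit of $\Pi_n\big(\eta_n^\circ|\eta_n^\circ+s_j|\big)(0)$. Since $s_j$ is continuous in $L^4$, it can be replaced there by $s_j(0)$.

For a fixed real $x$, Lemma 1 and Gaussian integration by parts give

$$\Pi_n\big(\eta_n^\circ|\eta_n^\circ+x|\big)(0)\to\mathrm E\big[\xi(0)\,|\xi(0)+x|\big]=\mathrm E\operatorname{sign}(\xi(0)+x)=\operatorname{erf}(x/\sqrt2).$$

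The left side is Lipschitz in $x$, with a constant bounded in $L^2$. The convergence is thus uniform on compact sets in probability, and $x=s_j(0)$ may be inserted. Boundedness in $L^3$ gives convergence in $L^2$. ∎

## 6 Optimal Performance

Each variable in $L^2(\mathcal F_0)$ defines, by time shifts, a stationary causal function of the residual. It is *odd* if it changes sign when $v$ does.

**Theorem 5 (Universality).** Let Assumption 1 hold. If the increments of $v$ and $-v$ have different laws, every element of $L^2(\mathcal F_0)$ is attainable. If they have the same law, every odd element is attainable.

*Proof.* By Theorem 4, it suffices to identify the closed span of $\operatorname{erf}(s(0))$, $s\in\mathcal S$. Let $\zeta\in L^2(\mathcal F_0)$ be orthogonal to this span, and write $s$ for $s(0)$.

Differentiating $\mathrm E[\zeta\operatorname{erf}(xs)]=0$ gives $\mathrm E[\zeta s\,\mathrm e^{-x^2s^2}]=0$ for all $x>0$. By uniqueness of the Laplace transform, $\mathrm E[\zeta s\,\phi(s^2)]=0$ for every bounded measurable $\phi$. In particular,

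$$\mathrm E[\zeta\sin s]=0\qquad\text{for all }s\in\mathcal S. \tag{15}$$

Let $X$ be the countable family $v_f(t)-v_f(0)$, with $t\le0$ dyadic. By continuity, zero mean and ergodicity,

$$v_f(t)=\lim_{T\to\infty}\frac1T\int_{-T}^0\big(v_f(t)-v_f(t')\big)\,dt',\qquad dv=dv_f+v_f\,dt .$$

The past of $v$ is therefore almost surely an odd function of $X$, and $\zeta$ is a function of $X$.

Let $\mathrm P_X$ be the law of $X$. By (15), every finite-dimensional marginal of the signed measure $\zeta\,d\mathrm P_X$ has a real Fourier transform. This measure is thus invariant under $X\mapsto-X$.

If the law of $v$ is symmetric, so is $\mathrm P_X$. Then $\zeta$ is even, and orthogonal to every odd element.

Otherwise the increments of $v$ and $-v$ have distinct ergodic laws. A time average over the past distinguishes them almost surely, so $\mathrm P_X$ and $\mathrm P_{-X}$ are mutually singular. The measure $\zeta\,d\mathrm P_X$ is absolutely continuous with respect to both, which forces $\zeta=0$. ∎

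**Theorem 6 (One reset state is enough).** Let Assumptions 1 and 2 hold. For every $\epsilon>0$ there are a single-reset controller and $\tau_0>0$ such that

$$J\le J^\star+\epsilon$$

for all $\tau\in(0,\tau_0]$ and all square-integrable initial states. The loop is quadratically stable. With the initialization of Definition 1 and the branch (3) at rest, the infimum of $J$ over single-reset controllers equals $J^\star$.

*Proof.* By (1) and (2), $e=e_0+Gw$ up to an exponentially decaying term. Here $e_0$ is stationary and does not depend on $w$, and

$$G(s)=D_e+(C_e-D_eF)(sI-A+BF)^{-1}B .$$

Let $\gamma$ be the impulse response of $G-D_e$, and let $U_t$ be the unitary time shift on $L^2$. On stationary signals, $G$ acts as the bounded operator $\mathbf G=D_e+\int_0^\infty\gamma(t)U_{-t}\,dt$.

Take any admissible control. Its signal $w=u+F\hat x$ has bounded average power. Define

$$\bar w_T=\frac1T\int_0^TU_{-t}\,w(t)\,dt\;\in L^2(\mathcal F_0).$$

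Interchanging integrals gives

$$\Big\|\frac1T\int_0^TU_{-t}(Gw)(t)\,dt-\mathbf G\bar w_T\Big\|_2\le\int_0^\infty|\gamma(t')|\,\frac1T\int_{(T-t')^+}^T\|w(t)\|_2\,dt\,dt' .$$

By the Cauchy–Schwarz inequality, the inner average is $O(\sqrt{t'/T})$. The right side thus tends to zero. Convexity of the norm now yields

$$\|e_0(0)+\mathbf G\bar w_T\|_2\le\Big(\frac1T\int_0^T\mathrm E|e(t)|^2dt\Big)^{1/2}+o(1).$$

Hence some $w^\star\in L^2(\mathcal F_0)$ satisfies $\|e_0(0)+\mathbf Gw^\star\|_2^2\le J^\star+\epsilon/2$.

If $r$ is symmetric, the map $(r,\beta)\mapsto(-r,-\beta)$ preserves probability, commutes with $\mathbf G$, and changes the signs of $e_0$ and $v$. By convexity, replacing $w^\star$ by its odd part does not increase the cost. In both cases of Assumption 2, $w^\star$ can therefore be taken attainable, by Theorem 5.

As $G$ is stable, a sufficiently accurate branch has $J\le J^\star+\epsilon$. Stability and admissibility follow from Theorem 1, and admissibility gives $J\ge J^\star$ for the stated initialization. ∎

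**Remark 2.** Scaling the input of a zero-crossing reset controller scales its output, whereas optimal nonlinear filters generally lack this property. There is no contradiction: the known noise level $\sigma$ supplies the unit of amplitude, through $\eta_n$.

## 7 Comparison with Linear Control

### 7.1 When reset helps

Consider the tracking loop $e=r-Pu$, $dy=e\,dt+\sigma\,d\beta$. Let $P\ne0$ be a strictly proper filter without zeros in $\operatorname{Re}s\ge0$, initially at rest. Let $J_{RC}$ and $J_L$ be the infimal costs of single-reset controllers and of stabilizing linear time-invariant controllers, also initially at rest.

**Corollary 6.1 (Gaussian and non-Gaussian references).** In this loop, let Assumption 1 hold and let $r$ have a spectral density $\Phi_r$. Then

$$J_{RC}=\mathrm E\big(r(0)-\mathrm E[r(0)\mid\mathcal F_0]\big)^2,$$

and $J_{RC}<J_L$ if and only if $r$ is not a Gaussian process.

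*Proof.* Take $F=0$ and $L_o=0$, so that $dv=r\,dt+\sigma\,d\beta$. The characteristic functional of $dv$ is that of $r$ times a nonzero Gaussian factor. Thus $v$ is symmetric, or Gaussian, exactly when $r$ is. In particular, Assumption 2 holds.

Let $\hat r(t)=\mathrm E[r(t)\mid\mathcal F_t]$. Since $Pu$ is adapted, $J^\star\ge\|r(0)-\hat r(0)\|_2^2$. The controls $u=P^{-1}(1+s/n)^{-d}\hat r$, with $d$ the relative degree of $P$, approach this bound as $n\to\infty$. Theorem 6 gives the formula. The same argument shows that $J_L$ is the error of the best linear estimate of $r(0)$ from the past of $v$.

If $r$ is Gaussian, the two estimates coincide. Conversely, suppose $J_{RC}=J_L$. Then $\hat r$ is the best linear estimate, so $dv-\hat r\,dt$ is a linear time-invariant transform of $dv$, with some frequency response $\Theta$. By the innovations theorem [22], $dv-\hat r\,dt$ is Gaussian white noise of intensity $\sigma^2$. Hence $|\Theta|^2(\Phi_r+\sigma^2)=\sigma^2$ almost everywhere. Applying $1/\Theta$ recovers $v$ linearly from this noise, so $v$ and $r$ are Gaussian. ∎

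**Example 1 (Unbounded improvement).** Let $r$ switch between $\pm1$ at the events of a unit-rate Poisson process, and let $\sigma<1$. The covariance of $r$ is $\mathrm e^{-2|t|}$. The Kalman–Bucy equation $4-4J_L-J_L^2/\sigma^2=0$ gives

$$J_L=2\sigma^2\big(\sqrt{1+\sigma^{-2}}-1\big)\sim2\sigma\qquad(\sigma\to0).$$

The estimate $\operatorname{sign}(v(t)-v(t-h))$ is wrong with probability at most $h+\mathrm e^{-h/(2\sigma^2)}$. Choosing $h=4\sigma^2\ln(1/\sigma)$ yields

$$J_{RC}\le16\sigma^2\ln(1/\sigma)+4\sigma^2 .$$

Thus $J_L/J_{RC}\to\infty$, and the ratio exceeds $17$ at $\sigma=10^{-3}$. The gap between linear and nonlinear filtering of this signal is classical [12]. Theorem 6 shows that one reset state closes it.

### 7.2 Method validity

Theorem 6 is an existence result. The design depends on the plant, on $\sigma$ and on the law of $r$. Its filter orders, gains and reset rate grow without a stated bound as $\epsilon\to0$, and it uses the whiteness of the sensor noise at ever higher frequencies. The trigger in (3) differs from the FORE input and contains local feedback. No corresponding claim is made for the series architecture of [9], or for loops with several sensors or actuators.

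## 8 Conclusion

For linear SISO plants with white sensor noise and disturbances satisfying Assumptions 1 and 2, one zero-crossing reset state and linear filters approach the best steady-state quadratic cost of any causal controller. Further reset states, other reset laws and other nonlinear elements cannot lower this infimum. Requiring quadratic stability does not raise it. The one state cannot be dispensed with in general, since linear control can be worse by an arbitrarily large factor.

The result follows from treating reset impulses as signals that can be filtered and returned to the trigger. It remains open how closely the optimum can be approached with a prescribed filter order, reset rate or sensor bandwidth.

## References

[1] J. C. Clegg. A nonlinear integrator for servomechanisms. *Trans. AIEE, Part II*, 77, 1958.

[2] I. Horowitz and P. Rosenbaum. Non-linear design for cost of feedback reduction in systems with large parameter uncertainty. *Int. J. Control*, 21, 1975.

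[3] O. Beker, C. V. Hollot and Y. Chait. Plant with integrator: an example of reset control overcoming limitations of linear feedback. *IEEE Trans. Automat. Control*, 46, 2001.

[4] G. Zhao, D. Nešić, Y. Tan and C. Hua. Overcoming overshoot performance limitations of linear systems with reset control. *Automatica*, 101, 2019.

[5] N. Saikumar, K. Heinen and S. H. HosseinNia. Loop-shaping for reset control systems: a higher-order sinusoidal-input describing functions approach. arXiv:2008.10908.

[6] A. A. Dastjerdi, A. Astolfi, N. Saikumar, N. Karbasizadeh, D. Valério and S. H. HosseinNia. Closed-loop frequency analysis of reset control systems. arXiv:2001.10487.

[7] X. Zhang and S. H. HosseinNia. Higher-order sinusoidal input describing functions for open-loop and closed-loop reset control with application to mechatronics systems. arXiv:2412.13086.

[8] N. Karbasizadeh et al. Band-passing nonlinearity in reset elements. arXiv:2009.06091.

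[9] R. N. Buitenhuis, N. Saikumar and S. H. HosseinNia. Frequency-domain modelling of reset control systems using an impulsive description. arXiv:2009.13341.

[10] K. R. Krishnan and I. M. Horowitz. Synthesis of a non-linear feedback system with significant plant-ignorance for prescribed system tolerances. *Int. J. Control*, 19, 1974.

[11] W. M. Wonham. On the separation theorem of stochastic control. *SIAM J. Control*, 6, 1968.

[12] W. M. Wonham. Some applications of stochastic differential equations to optimal nonlinear filtering. *SIAM J. Control*, 2, 1964.

[13] S. Fang and Q. Zhu. Fundamental limits of controlled stochastic dynamical systems: an information-theoretic approach. arXiv:2012.12174.

[14] N. Wan, D. Li and N. Hovakimyan. An information-theoretic analysis of continuous-time control and filtering limitations by the I-MMSE relationships. arXiv:2201.00995.

[15] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*, 2, 1989.

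[16] S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.*, 32, 1985.

[17] L. Appeltant et al. Information processing using a single dynamical node as complex system. *Nature Communications*, 2, 2011.

[18] F. Stelzer, A. Röhm, R. Vicente, I. Fischer and S. Yanchuk. Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. *Nature Communications*, 12, 2021.

[19] G. Zames and N. A. Shneydor. Dither in nonlinear systems. *IEEE Trans. Automat. Control*, 21, 1976.

[20] D. C. Youla, H. A. Jabr and J. J. Bongiorno. Modern Wiener–Hopf design of optimal controllers, Part II. *IEEE Trans. Automat. Control*, 21, 1976.

[21] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[22] M. Fujisaki, G. Kallianpur and H. Kunita. Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.*, 9, 1972.
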